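# Shrinkage Towards an Arbitrary Prior: A Threshold at N = T

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledoit (1994) averages the sample covariance matrix of $N$ variables and $T$ observations with a prior estimated from the same data. He suggests that the weight minimizing mean squared error can be estimated consistently, whatever the prior. We ask how far this holds when the prior may be any function of the data, the true eigenvalues are bounded above, and $N/T\to c\in(0,\infty)$.

For normal returns, the answer changes at $c=1$. If $c>1$, we construct a prior such that every estimator exceeds the mean squared error of the optimal weighted average by a constant, under some normal distribution. The covariance matrices involved are invertible but ill-conditioned. If $c<1$, then for every prior there is a data-driven weight whose expected loss is within $O(T^{-1/2})$ of that of the best weight in hindsight.

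If returns only have the moments of a normal distribution up to order eight, which still implies Ledoit's assumptions, the suggestion fails for every $c>0$, even with condition number at most two. The priors in our counterexamples are artificial, and the positive result is an existence theorem.

## 1 Introduction

### 1.1 Overview

A covariance matrix for portfolio selection is often a weighted average of the sample covariance matrix and a second estimator, called the structured estimator or prior. Both come from the same returns. The prior may therefore agree with the sample because it is right, or because it has absorbed the same sampling error. The weight it deserves depends on which is the case.

Ledoit (1994) derives the optimal weight, including a term for this dependence. He proves that it can be estimated consistently when the prior is a multiple of the identity. In his Sections 3.3 and 3.4 he argues, without formal proof, that the same is true of any structured estimator. This is what separates his method from empirical Bayes. He does not define "structured" formally. We take the statement at its widest and allow any measurable prior, whose formula is fully known to the statistician.

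Our main result is that the statement fails for exactly normal returns when $N/T\to c>1$. For one particular prior, no estimator of any form matches the optimal weighted average. The construction rests on a matrix version of Archimedes' theorem on the sphere and the cylinder. That theorem yields mixtures of ill-conditioned normal samples whose relative likelihood is essentially constant where it is not zero, so that distant covariance matrices can explain the data equally well.

The threshold is sharp. For normal returns with bounded eigenvalues and $c<1$, every prior can be weighted in an asymptotically optimal way, without any smoothness or stability. Normality matters here. Under Ledoit's own moment assumptions there is a counterexample for every $c>0$.

None of this contradicts his Theorem 9, and none of it shows that the particular priors in his Appendix B misbehave. It shows that his theorem cannot be extended to all priors.

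Section 2 sets up the problem. Section 3 treats normal returns, and Section 4 returns with normal moments. Section 5 concludes. Appendix A collects tools, Appendix B builds the mixtures, and Appendix C proves the results.

### 1.2 Comparison with Existing Literature

Consistent weights are known for particular priors. Ledoit and Wolf (2004) treat multiples of the identity, and Ledoit and Wolf (2003) the single index model with $N$ fixed. Touloumis (2015) covers the diagonal of the sample covariance matrix. Bodnar, Gupta and Parolya (2014) allow a general prior that does not depend on the data. Bartz, Höhne and Müller (2014) give sufficient conditions for combining several priors, and verify them for a list of standard ones. We know of no earlier result that covers all data-dependent priors under this loss, or that shows such a result to be impossible.

Unbiased risk estimation handles general estimators, but needs control of their derivatives (Bellec and Zhang, 2021). The closest negative result is by Luo and Barber (2024). They show that the risk of an algorithm is hard to test if the distribution is unrestricted and the algorithm can only be run as a black box. Our Theorem 1 needs neither condition: the distribution is normal, and the statistician knows the prior as a function and has unlimited computing power.

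Several devices are borrowed. The random list of Section 3.2 is Shannon's (1948) random code. Section 4 uses additive secret sharing, in the spirit of the protocols of Feige, Kilian and Naor (1994). The proof of Theorem 3 reveals weak Gaussian side information, a standard step in proving concentration of posteriors (see Barbier, 2021). It also exploits the fact that very small perturbations of a high-dimensional sample are undetectable, as Chatterjee (2019) does for another purpose, and it uses the Stein–Haff identity (Haff, 1979). The density of a block of a random rotation is classical (Eaton, 1989). What we believe to be new is its use to flatten the likelihood, and identity (8), which passes from the inverse of the covariance matrix to the matrix itself.

## 2 The Price of an Arbitrary Prior

### 2.1 Model

**Assumption 1** *$X$ is an $N\times T$ matrix with iid columns of mean zero and covariance matrix $\Sigma$. As $T\to\infty$, $N/T\to c\in(0,\infty)$.*

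This assumption holds throughout, and dependence on $T$ is left implicit. The sample covariance matrix is $S=XX'/T$. We use Ledoit's inner product $A\circ B=\mathrm{tr}(AB)/N$ on symmetric matrices, with norm $\|\cdot\|$. The usual Frobenius and operator norms are $|\cdot|_F$ and $|\cdot|_{op}$, and $\preceq$ is the positive semidefinite order.

**Definition 1** *$\mathcal N$ is the class of centered normal distributions with $\Sigma$ invertible and $\Sigma\preceq 2I$. $\mathcal M$ is the class of distributions that have the same moments up to order eight as a centered normal distribution with $I\preceq\Sigma\preceq 2I$.*

Both classes satisfy Ledoit's Assumptions 1–3, because those involve only moments up to order eight and hold for normal distributions with bounded eigenvalues.

### 2.2 Regret

A *prior* is any measurable function $\bar\Sigma(X)$ with positive semidefinite values. An *estimator* is any measurable function $\hat\Sigma(X)$ with symmetric values.

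**Definition 2** *The regret of $\hat\Sigma$ is*

$$\mathrm E\|\hat\Sigma-\Sigma\|^2-\min_{0\le\omega\le1}\mathrm E\|\omega\bar\Sigma+(1-\omega)S-\Sigma\|^2 .\tag{1}$$

*The price of a class $\mathcal C$ of distributions is $\sup_{\bar\Sigma}\inf_{\hat\Sigma}\sup_{\mathcal C}$ of the regret.*

The minimizer $\omega^*$ in (1) is the weight $(r_2^2-\varphi)/d^2$ of Ledoit's Theorem 10, truncated to $[0,1]$. The estimator is chosen after the prior and may be tailored to it. The price of each of our two classes is nonnegative, as the case $\bar\Sigma=\Sigma=I$ shows. The question is whether it vanishes.

### 2.3 One More Observation

The problem disappears if a single observation is kept away from the prior.

**Proposition 1** *Let the distribution belong to $\mathcal N$ or $\mathcal M$, and let $x$ be one further independent observation. For every prior, the point of the segment $[S,\bar\Sigma]$ nearest to $xx'$ has regret at most $8/N$.*

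A counterexample must therefore be delicate. It has to defeat every estimator that sees $T$ observations, while an elementary one succeeds with $T+1$.

## 3 Normal Returns

### 3.1 More Variables than Observations

This is our main result.

**Theorem 1** *Let $c>1$. There are a constant $\varepsilon>0$, depending only on $c$, and a prior with $0\preceq\bar\Sigma\preceq2I$, such that for all large $T$ every estimator has regret at least $\varepsilon$ under some distribution in $\mathcal N$. That distribution can be taken with all eigenvalues in $[T^{-11},2]$.*

The estimator need not be a weighted average, so nonlinear shrinkage, cross-validation and the bootstrap are all covered. The constant that we obtain is small. It becomes substantial when there are several priors and the comparison is with the best of them in hindsight.

**Theorem 2** *Let $c>1$ and fix $K\ge1$. There are priors $\bar\Sigma_1,\dots,\bar\Sigma_K$ such that*

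$$\liminf_{T\to\infty}\ \inf_{\hat\Sigma}\ \sup_{\mathcal N}\ \mathrm E\Big[\|\hat\Sigma-\Sigma\|^2-\min_k\|\bar\Sigma_k-\Sigma\|^2\Big]\ \ge\ \frac{c-1}{4c}-\frac3K .$$

On the distributions used in the proof, an estimator that ignores the priors has limiting mean squared error $(c-1)/(4c)$. For large $K$, then, one of the priors is nearly always right, and almost nothing can be gained from having them.

### 3.2 How the Example Works

This subsection is informal. Let $\Sigma$ be close to the projection onto a subspace of dimension about $(N+T)/2$. The observations span a subspace $H$ of dimension $T$, which lies almost inside it. Many other subspaces nearly contain $H$. We want all of them to be equally likely.

The obvious way to blur a subspace is to add isotropic noise. This fails, because the log-likelihood then contains a chi-squared term that fluctuates on the scale $T$, and one candidate almost always dominates the others. Instead we tilt the subspace slightly by a random matrix $A$, drawn once for the whole sample. We take $A$ to be a block with $m$ rows of a random orthogonal matrix of size exactly $m+T+1$. Any $T$ columns of $A$ are then *uniformly* distributed on the unit ball of the operator norm. For $m=T=1$, this is Archimedes' theorem that one coordinate of a random point on the ordinary sphere is uniform. With $T$ observations, a candidate subspace is thus either excluded or as likely as any other that is not excluded.

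Now draw a long random list of subspaces, and let the prior report the listed subspace that fits the data, if there is exactly one. If the truth is on the list, the prior is usually right and deserves a weight near one. If the truth is not on the list, a listed subspace occasionally fits by accident, and it deserves less. The data look the same in both cases.

### 3.3 Fewer Variables than Observations

When $c<1$, no such example exists.

**Theorem 3** *Let $c<1$. There is a constant $C$, depending only on $c$, such that the following holds for all large $T$. For every $K\ge1$ and all priors $\bar\Sigma_1,\dots,\bar\Sigma_K$, there is an estimator $\hat\Sigma$ taking values in the convex hull $\mathcal H$ of $S,\bar\Sigma_1,\dots,\bar\Sigma_K$ with*

$$\sup_{\mathcal N}\ \mathrm E\Big[\|\hat\Sigma-\Sigma\|^2-\min_{B\in\mathcal H}\|B-\Sigma\|^2\Big]\le C\sqrt{K/T}.$$

The minimum is inside the expectation, so the competing weights may use both the sample and the true covariance matrix. The eigenvalues may be arbitrarily close to zero. In particular, ill-conditioning alone does not explain Theorem 1.

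The proof shows that, for every finitely supported distribution on $\Sigma$, a little side information barely moves the posterior mean. A minimax theorem then supplies the estimator. It does not supply a practical formula.

Theorems 1 and 3 concern the same class and the same loss. Together they locate the threshold.

**Corollary 1** *Let $c\neq1$. The price of $\mathcal N$ tends to zero if and only if $c<1$.*

## 4 Returns with Normal Moments

Ledoit does not assume normality. Without it, having more observations than variables is no protection.

**Theorem 4** *Let $c>0$. There are a constant $\varepsilon>0$, depending only on $c$, and a prior with $I\preceq\bar\Sigma\preceq2I$, such that for all large $T$ every estimator has regret at least $\varepsilon$ under some distribution in $\mathcal M$.*

Here the last digits of each observation carry one share of a message, and all $T$ shares are needed to read it. The message is a covariance matrix, which the prior reports. It is either the true matrix or a draw from the posterior given the leading digits. The data have essentially the same distribution in both cases.

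**Corollary 2** *For the prior of Theorem 1 on $\mathcal N$ with $c>1$, and for the prior of Theorem 4 on $\mathcal M$ with $c>0$, no statistic $\hat\omega$ satisfies $\hat\omega-\omega^*\to0$ in probability along every sequence of distributions in the class.*

## 5 Conclusion

Three questions remain open: the boundary case $c=1$ for normal returns; normal returns with $c>1$ and bounded condition number; and whether the weights of Theorem 3 can be computed efficiently for a useful class of non-smooth priors.

For normal returns with bounded eigenvalues, an arbitrary prior can be combined optimally with the sample covariance matrix when $c<1$, and in general cannot be when $c>1$. Under moment assumptions alone, it cannot be in general for any $c>0$. A guarantee of Ledoit's kind must therefore restrict the prior, restrict the distribution further, or withhold data from the prior. In the classes studied here, withholding one observation is enough.

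# Appendices

Throughout, $T$ is large, and $C$ denotes constants that depend only on $c$.

## A Tools

### A.1 Published Results

**(F1)** If $k\ge m+T$, the upper left $m\times T$ block $B$ of a Haar distributed $k\times k$ orthogonal matrix has density proportional to $\det(I-B'B)^{(k-m-T-1)/2}$ on $\{|B|_{op}<1\}$ (Eaton, 1989, Chapter 7).

**(F2)** If $k\ge l$, all singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $W$ be Wishart with $T\ge N+3$ degrees of freedom and invertible scale $\Sigma$. Put $\partial_{jk}=\frac12(1+\delta_{jk})\,\partial/\partial W_{jk}$ and $(\partial G)_{ji}=\sum_k\partial_{jk}G_{ki}$. If $G(W)$ is symmetric, smooth, and bounded together with its first derivatives, then (Haff, 1979)

$$\mathrm E\,\mathrm{tr}(\Sigma^{-1}G)=\mathrm E\big[2\,\mathrm{tr}(\partial G)+(T-N-1)\,\mathrm{tr}(W^{-1}G)\big].$$

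We also use the standard formula for normal samples

$$\mathrm E\|S-\Sigma\|^2=\frac{\mathrm{tr}(\Sigma^2)+(\mathrm{tr}\,\Sigma)^2}{NT}.\tag{2}$$

By (F2), $\mathrm E\|S\|^4\le C$ for normal samples with $\Sigma\preceq2I$. The same bound holds on $\mathcal M$, because $\|S\|^4$ is a polynomial of degree eight in $X$.

In all lower bounds we may assume $0\preceq\hat\Sigma\preceq2I$, since projection onto this convex set can only reduce the loss.

### A.2 Two Lemmas

**Lemma 1** *Let $\mathcal H$ be closed and convex, and let $\Pi$ be the orthogonal projection onto the linear span of $\mathcal H-\mathcal H$. If $p$ and $p^*$ are the points of $\mathcal H$ nearest to $a$ and to $\Sigma$, then*

$$\|p-\Sigma\|^2-\|p^*-\Sigma\|^2\le\|\Pi(a-\Sigma)\|^2 .$$

*Proof.* Put $e=p-p^*$. The left side equals $2e\circ(p-a)+2e\circ(a-\Sigma)-\|e\|^2$. The first term is nonpositive because $p$ is nearest to $a$. The second is at most $2\|e\|\,\|\Pi(a-\Sigma)\|$. □

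**Lemma 2** *Let $0<\tau\le1$ and $\kappa=2/\tau$.*

*(a) For all symmetric $a,D,M$, we have $\kappa\|a-D\|^2+\|a-M\|^2\ge(1-\tau/2)\|D-M\|^2$.*

*(b) If $V,R\ge0$ and $\tau(V+R)\le V$, then $(1-\tau/2)V-(1-\tau)^2V-\tau^2R\ge\tau V/2$.*

*Proof.* The minimum over $a$ in (a) is $\frac{\kappa}{1+\kappa}\|D-M\|^2$. The left side in (b) equals $\frac32\tau V-\tau^2(V+R)$. □

## B Normal Mixtures with a Flat Likelihood

In this appendix $c>1$. Put

$$m=\lceil (N-T)/2\rceil,\quad r=N-m,\quad \delta=T^{-2},\quad\sigma=T^{-5},\quad v=\frac{c-1}{4c}.$$

Then $T<r\le m+T+1$ and $r/T\to(1+c)/2$.

### B.1 The Real Model and the Flat Model

Let $A$ be the upper left $m\times r$ block of a Haar orthogonal matrix of size $m+T+1$. For an $N\times N$ orthogonal matrix $U$, define

$$B_A=\begin{pmatrix}I_r&0\\ \delta A&\sigma I_m\end{pmatrix},\qquad \Sigma_{U,A}=UB_AB_A'U',\qquad P_U=U\begin{pmatrix}I_r&0\\0&0\end{pmatrix}U'.$$

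Since $|A|_{op}\le1$, we have $|B_A|_{op}\le1+\delta$ and $|B_A^{-1}|_{op}\le2/\sigma$. The eigenvalues of $\Sigma_{U,A}$ therefore lie in $[T^{-11},2]$. Also $|\Sigma_{U,A}-P_U|_{op}\le3\delta$.

In the *real model*, given $U$, we draw $A$ once and then draw $T$ normal observations with covariance matrix $\Sigma_{U,A}$. The matrix to be estimated is $\Sigma_{U,A}$.

To define the second model, let $p_0$ be the probability density on $N\times T$ matrices proportional to

$$\exp(-|X|_F^2/2)\,\det(X'X)^{-m/2}.$$

This function is integrable, since its image under $X\mapsto X'X$ is proportional to a Wishart density with $r>T$ degrees of freedom. Split $U'X$ into its first $r$ rows $X_1$ and its last $m$ rows $X_2$, and set

$$E_U=\{X:\ X_2'X_2\preceq\delta^2X_1'X_1\}.$$

The probability $q>0$ of $E_U$ under $p_0$ does not depend on $U$. In the *flat model*, given $U$, the data have density $p_0\mathbf 1_{E_U}/q$. The matrix to be estimated is $P_U$.

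**Lemma 3** *Given $U$, the total variation distance between the laws of $X$ in the two models is $o(1)$, uniformly in $U$. For any distribution of $U$ and any rule with $\|\hat\Sigma\|\le2+\|S\|$, the mean squared errors in the two models differ by $o(1)$, uniformly. The same holds for the expected minimum loss of several such rules.*

*Proof.* We may take $U=I$. In the real model, $X_1=Z$ and $X_2=\delta AZ+\sigma G$, where $Z$ and $G$ are standard normal matrices independent of each other and of $A$. Put $Q=Z(Z'Z)^{-1/2}$. Then

$$\delta^{-1}X_2(Z'Z)^{-1/2}=AQ+(\sigma/\delta)\,G(Z'Z)^{-1/2}.$$

The columns of $Q$ are orthonormal. Given $Z$, the matrix $AQ$ is therefore distributed as an $m\times T$ block of a Haar matrix of size $m+T+1$. By (F1), it is uniform on the unit ball of the operator norm.

In dimension $mT$, a unit ball and its translate by a vector of norm $e<1$ share a ball of radius $1-e$. The uniform laws on them are thus within $1-(1-e)^{mT}\le mTe$ in total variation. By (F2), $|G(Z'Z)^{-1/2}|_{op}\le C$ with probability tending to one. Setting $\sigma=0$ therefore changes the law of $X$ by at most $CmT\sigma/\delta+o(1)=o(1)$.

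With $\sigma=0$, the matrix $X_2$ is uniform given $X_1$ on a set whose volume is proportional to $\det(X_1'X_1)^{m/2}$. The density of $X$ is then

$$f=k_T\,\mathbf 1_{E_I}\exp(-|X_1|_F^2/2)\det(X_1'X_1)^{-m/2}$$

for a constant $k_T$. Let $g$ be the same expression with $X$ in place of $X_1$. The flat density is $g/\!\int g$. On $E_I$ we have $X_1'X_1\preceq X'X\preceq(1+\delta^2)X_1'X_1$, so

$$f\exp\{-\delta^2(|X_1|_F^2+mT)/2\}\le g\le f .$$

Since $|X_1|_F^2$ has mean $rT$ under $f$, this gives $\int g\ge1-\delta^2NT/2\to1$. Both $f$ and the flat density dominate $g$, which proves the first statement.

The flat density is at most $2f$, so $\mathrm E\|S\|^4\le C$ in both models. The losses considered thus have bounded second moments. The remaining statements follow from the first one, the Cauchy–Schwarz inequality and $\|\Sigma_{U,A}-P_U\|\le3\delta$. □

### B.2 Scenario 0: A Random Subspace

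In scenario 0 of the flat model, $U$ is Haar distributed. Expectation is denoted by $\mathrm E_0$.

Let $H$ be the column span of $X$ and $P_H$ the projection onto it. Then $X\in E_U$ if and only if $|(I-P_U)x|\le\delta|P_Ux|$ for all $x\in H$. The Haar probability of $\{U:X\in E_U\}$ is therefore the same for all $X$ of rank $T$, and it equals $q$ by Fubini's theorem. For a fixed unit vector $x$, $|(I-P_U)x|^2$ concentrates at $m/N$, so $q\to0$.

It follows that $X$ has marginal density $p_0$, and that the posterior of $U$ is Haar measure conditioned on $X\in E_U$. This posterior is invariant under orthogonal maps that preserve $H$. Hence

$$M:=\mathrm E_0[P_U\mid X]=\alpha P_H+\beta(I-P_H)$$

for constants $\alpha,\beta\in[0,1]$. The definition of $E_U$ gives $\alpha\ge1/(1+\delta^2)$. Taking traces gives $\alpha T+\beta(N-T)=r$, so $\beta\to1/2$. Consequently

$$V:=\mathrm E_0\big[\|P_U-M\|^2\mid X\big]=\frac{r-\alpha^2T-\beta^2(N-T)}{N}\ \to\ v .\tag{3}$$

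### B.3 Scenario 1: A Listed Subspace

Fix $\lambda>0$. Put $n=\lceil\lambda/q\rceil$ and $\lambda_T=nq$, so that $\lambda_T\to\lambda$. Given a list $U_1,\dots,U_n$, say that $j$ *fits* if $X\in E_{U_j}$, and let $L(X)$ be the number of indices that fit.

In scenario 1 of the flat model, $U$ is drawn uniformly from the list. Then $X$ has density $p_0L/\lambda_T$, and the posterior is uniform on the indices that fit. We write $\mathrm E_1$ and $\Pr_1$.

We will draw the list itself as $n$ independent Haar matrices, and use two facts.

* Given $X$ with density $p_0$ and independent of the list, $L$ is Binomial$(n,q)$. Given also which indices fit, their projections $P_{U_j}$ are independent, with mean $M$ and variance $V$ as in (3).
* In scenario 1, averaged over the list, $L-1$ is Binomial$(n-1,q)$.

## C Proofs

### C.1 Proposition 1

Let $F$ be a matrix of norm one parallel to $\bar\Sigma-S$. By Lemma 1, the regret is at most $\mathrm E[(F\circ(xx'-\Sigma))^2]$. The vector $x$ is independent of $F$ and has normal fourth moments. This expectation is therefore $2\,\mathrm E\,\mathrm{tr}(F\Sigma F\Sigma)/N^2\le8/N$. □

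### C.2 Theorem 1

Use Appendix B with

$$\tau=\frac v{2c},\qquad\kappa=\frac2\tau,\qquad\lambda=\frac{\tau^2v}{64}.$$

Put $R=\mathrm E_0\|S-M\|^2$. Then $V+R=\mathrm E_0\|S-P_U\|^2$, which tends to $(1+c)^2/(4c)<c$ by Lemma 3 and (2). Hence $\tau(V+R)\le V$ for large $T$.

Also $\tau<1/(8c)$ and $(1+\sqrt c)^2<4c$. By (F2) and Lemma 3, $\tau|S|_{op}\le1/2$ with probability tending to one.

**The prior.** Given a list, define

$$\bar\Sigma=\begin{cases}P_{U_j}&\text{if }j\text{ is the only index that fits},\\ (M-\tau S)/(1-\tau)&\text{if }L\ne1\text{ and }\tau|S|_{op}\le1/2,\\ M&\text{otherwise.}\end{cases}$$

Since $S$ vanishes on $H^\perp$ and $\alpha\ge1/2$, we have $0\preceq\bar\Sigma\preceq2I$. In the second case, $(1-\tau)\bar\Sigma+\tau S=M$.

**Two comparisons.** In the flat model, compare an estimator with the weight $1$ in scenario 1, and with the weight $1-\tau$ in scenario 0:

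$$\rho_1=\mathrm E_1\|\hat\Sigma-P_U\|^2-\mathrm E_1\|\bar\Sigma-P_U\|^2,$$

$$\rho_0=\mathrm E_0\|\hat\Sigma-P_U\|^2-\mathrm E_0\|(1-\tau)\bar\Sigma+\tau S-P_U\|^2 .$$

In scenario 1, $L\ge1$ always, and $\bar\Sigma=P_U$ when $L=1$. On that event the density of $X$ is $p_0/\lambda_T$. Therefore

$$\rho_1\ge\lambda_T^{-1}\,\mathrm E_0\big[\mathbf 1_{L=1}\|\hat\Sigma-\bar\Sigma\|^2\big]-4\Pr\nolimits_1(L\ge2).$$

In $\rho_0$, we may replace $P_U$ by its posterior mean $M$ in both terms. When $L\neq1$, the weighted average equals $M$, except on an event of vanishing probability. Since $\mathrm E_0\|S\|^4\le C$,

$$\rho_0\ge\mathrm E_0\Big[\mathbf 1_{L=1}\big(\|\hat\Sigma-M\|^2-\|(1-\tau)\bar\Sigma+\tau S-M\|^2\big)\Big]-o(1),$$

uniformly in the list and the estimator. Lemma 2(a) now gives $\kappa\lambda_T\rho_1+\rho_0\ge\Phi-o(1)$, where

$$\Phi=\mathrm E_0\Big[\mathbf 1_{L=1}\Big((1-\tfrac\tau2)\|\bar\Sigma-M\|^2-\|(1-\tau)(\bar\Sigma-M)+\tau(S-M)\|^2\Big)\Big]-4\kappa\lambda_T\Pr\nolimits_1(L\ge2).$$

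The number $\Phi$ depends on the list but not on the estimator.

**Choice of the list.** Average $\Phi$ over a random list, using Section B.3. Given $X$, the event $L=1$ has probability $\pi=nq(1-q)^{n-1}\to\lambda e^{-\lambda}$. Given this event too, $\bar\Sigma-M$ has mean zero and mean squared norm $V$. The average of $\Pr_1(L\ge2)$ is at most $\lambda_T$. By Lemma 2(b), the average of $\Phi$ is at least

$$\pi\tau V/2-4\kappa\lambda_T^2\ \to\ \lambda\tau v\Big(\frac{e^{-\lambda}}2-\frac18\Big)\ge\frac{\lambda\tau v}4 .$$

Fix a list for which $\Phi$ is at least its average. Since $\kappa\lambda_T\le1$, every estimator has $\max(\rho_0,\rho_1)\ge\lambda\tau v/8-o(1)$.

By Lemma 3, the same holds in the real model. There, each $\rho_i$ is an average, over normal distributions with covariance matrices $\Sigma_{U,A}$, of the excess risk relative to one fixed weight in $[0,1]$. It is therefore at most the largest regret among these distributions. Take $\varepsilon=\lambda\tau v/9$. □

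### C.3 Theorem 2

Use scenario 1 with $\lambda=K/2$. Let $\bar\Sigma_k$ be the projection of the $k$th index that fits, or $I$ if fewer than $k$ fit.

When $L\le K$, one of the priors equals $P_U$. In any case their losses are at most one. So $\mathrm E_1\min_k\|\bar\Sigma_k-P_U\|^2\le\Pr_1(L>K)$. By Section B.3 and Chebyshev's inequality, the average of this probability over the list is at most $\lambda_T/(K-\lambda_T)^2\to2/K$.

For a given list, the best estimator in scenario 1 is the mean of the $L$ projections that fit. Its conditional risk is their empirical variance. The density $p_0L/\lambda_T$ depends on the list only through $L$, so the first fact in Section B.3 shows that the average risk is

$$V\,\mathrm E\Big[\frac L{\lambda_T}\Big(1-\frac1L\Big)\mathbf 1_{L\ge1}\Big]\ge V\Big(1-\frac1{\lambda_T}\Big),$$

where $L$ is Binomial$(n,q)$.

For some list, the difference between the two quantities is at least $v(1-2/K)-2/K-o(1)$, which is at least $v-3/K-o(1)$. Lemma 3 transfers this to the real model. □

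The estimator mentioned after the theorem is $(I+P_H)/2$. Indeed,

$$N\|(I+P_H)/2-P_U\|^2=(N+3T)/4-\mathrm{tr}(P_UP_H).$$

By (F2) and the representation $X_2=\delta AZ+\sigma G$, we have $\mathrm{tr}(P_UP_H)/T\to1$ in probability, uniformly in $U$ and $A$.

### C.4 Theorem 3

Let $\Pi$ be the orthogonal projection onto the span of $\bar\Sigma_1-S,\dots,\bar\Sigma_K-S$. It is a function of $X$ and has rank at most $K$. By Lemma 1, it suffices to find a rule $a(X)$ with

$$\sup_{\mathcal N}\mathrm E\|\Pi(a(X)-\Sigma)\|^2\le C\sqrt{K/T},\tag{4}$$

and to let $\hat\Sigma$ be the point of $\mathcal H$ nearest to $a(X)$.

#### C.4.1 Reduction to a Posterior Mean

The rules with $0\preceq a\preceq2I$ form a weakly compact convex subset of $L^2$ of the standard normal law of $X$. For each invertible $\Sigma$, the risk in (4) is convex in $a$. It is norm continuous by bounded convergence, hence weakly lower semicontinuous. By the minimax theorem for a compact convex set and a function that is convex and lower semicontinuous on it and affine in its other argument (Fan, 1953), it suffices to bound the Bayes risk under every finitely supported distribution of $\Sigma$. Fix one.

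Let $s\ge1$ and $Y=\Sigma+G/\sqrt s$. Here $G$ is an independent standard normal vector in the space of symmetric matrices with inner product $\circ$. Write

$$M=\mathrm E[\Sigma\mid X],\qquad M_Y=\mathrm E[\Sigma\mid X,Y],\qquad F=M_Y-M,$$

$$\Theta=\mathrm E[\Sigma^{-1}\mid X],\qquad\Theta_Y=\mathrm E[\Sigma^{-1}\mid X,Y],\qquad\Delta=\Theta_Y-\Theta .$$

Since $\Pi M_Y$ estimates $\Pi\Sigma$ at least as well as $\Pi Y$ does,

$$\mathrm E\|\Pi(M-\Sigma)\|^2=\mathrm E\|\Pi F\|^2+\mathrm E\|\Pi(M_Y-\Sigma)\|^2\le\mathrm E\|F\|^2+K/s .$$

We will prove that

$$\mathrm E\|F\|^2\le Cs/T.\tag{5}$$

The choice $s=\sqrt{KT}$ then gives (4).

The posterior depends on $X$ only through $W=XX'$. Because the support is finite, posterior means and their derivatives in $W$ are bounded, uniformly in $Y$. This justifies the differentiations and integrations by parts below. We write $X=\Sigma^{1/2}Z$, where $Z$ is standard normal and independent of $(\Sigma,Y)$. The columns of $X$ and $Z$ are $x_t$ and $z_t$.

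#### C.4.2 The Inverse Barely Moves

Put $\xi=\|S^{1/2}\Delta S^{1/2}\|$. We claim that

$$\mathrm E\,\xi^2\le Cs/T.\tag{6}$$

Let $f(y\mid X)$ and $f(y\mid\Sigma)$ be the conditional densities of $Y$, and put $\ell=\log f(Y\mid X)$. For $1\le t,u\le T$, consider the derivative

$$D_{tu}=x_t\cdot\nabla_{x_u}=z_t\cdot\nabla_{z_u}.$$

Bayes' formula gives $D_{tu}\ell=-x_t'\Delta x_u$. Applying $D_{tu}$ twice to $\int f(y\mid X)\,dy=1$ gives $\mathrm E[D_{tu}^2\ell+(D_{tu}\ell)^2\mid X]=0$. Hence

$$NT^2\,\mathrm E\,\xi^2=\mathrm E|X'\Delta X|_F^2=-\sum_{t,u}\mathrm E\,D_{tu}^2\ell .$$

Put $h_{tu}=z_t'z_u-N\delta_{tu}$. Gaussian integration by parts gives $\mathrm E\,D_{tu}g=\mathrm E[h_{tu}g]$ for functions $g$ of $Z$. Used twice, it gives $\mathrm E\,D_{tu}^2g=\mathrm E[(h_{tu}^2-D_{tu}h_{tu})g]$. Since $D_{tu}h_{tu}=(1+\delta_{tu})|z_t|^2$, summing yields

$$\sum_{t,u}\mathrm E\,D_{tu}^2g=\mathrm E[Qg],\qquad Q=|Z'Z-NI|_F^2-(T+1)|Z|_F^2 .$$

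Taking $g=1$ shows that $\mathrm EQ=0$. Apply the formula conditionally on $(\Sigma,Y)$, and put $w=\ell-\log f(Y\mid\Sigma)$. We obtain

$$NT^2\,\mathrm E\,\xi^2=-\mathrm E[Qw]\le(\mathrm EQ^2)^{1/2}(\mathrm Ew^2)^{1/2}.\tag{7}$$

The gradient of $Q$ is $4Z(Z'Z-NI)-2(T+1)Z$. By the Gaussian Poincaré inequality and (F2), $\mathrm EQ^2\le CT^4$.

Next, $\mathrm Ee^w=1$, so the positive part of $w$ has second moment at most $2$. The density $f(Y\mid X)$ is a posterior average of Gaussian densities, and any two matrices in the support are within distance $2$. Jensen's inequality therefore gives

$$w\ge\sqrt s\;G\circ(M-\Sigma)-2s .$$

Since $G$ is independent of $M-\Sigma$, we get $\mathrm Ew^2\le Cs^2$. Substituting in (7) proves (6).

#### C.4.3 From the Inverse to the Covariance Matrix

Differentiating the posterior weights shows that $\partial_{jk}M_{ki}$ equals $-\frac12$ times the posterior covariance of $(\Sigma^{-1})_{jk}$ and $\Sigma_{ki}$. Summing over $k$ and using $\Sigma^{-1}\Sigma=I$ gives $2\,\partial M=\Theta M-I$. Likewise $2\,\partial M_Y=\Theta_YM_Y-I$. Therefore

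$$2\,\partial F=\Theta_YF+\Delta M .$$

Both $F$ and $(\partial_{jk})$ are symmetric, so $\mathrm{tr}\,\partial(F^2)=2\,\mathrm{tr}(F\,\partial F)$. Apply (F3) to $F^2$ conditionally on $(\Sigma,Y)$, and average. The left side becomes $\mathrm E\,\mathrm{tr}(\Theta_YF^2)$, and the same term appears twice on the right. What remains is

$$\mathrm E\,\mathrm{tr}(\Theta_YF^2)+b\,\mathrm E\,\mathrm{tr}(S^{-1}F^2)=-2\,\mathrm E\,\mathrm{tr}(F\Delta M),\qquad b=\frac{T-N-1}T .\tag{8}$$

This is the step that needs $N<T$. We have $b\to1-c>0$ and $\Theta_Y\succeq I/2$. Moreover,

$$2|\mathrm{tr}(F\Delta M)|\le b\,\mathrm{tr}(S^{-1}F^2)+b^{-1}N\xi^2\,|S^{-1/2}M|_{op}^2 .$$

So (8) implies

$$\mathrm E\|F\|^2\le(2/b)\,\mathrm E\big[\xi^2|S^{-1/2}M|_{op}^2\big].\tag{9}$$

Let $\chi$ be the larger of the operator norms of $ZZ'/T$ and of its inverse. Then $|S^{-1/2}\Sigma|_{op}^2\le2\chi$ and $|S^{1/2}\Sigma^{-1}S^{1/2}|_{op}\le\chi$. By Jensen's inequality,

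$$|S^{-1/2}M|_{op}^2\le2\,\mathrm E[\chi\mid X],\qquad\xi\le\mathrm E[\chi\mid X]+\mathrm E[\chi\mid X,Y].$$

By (F2), there is a constant $\chi_0$ such that $\Pr(\chi>\chi_0)$ is exponentially small in $T$. Each diagonal entry of $(ZZ')^{-1}$ is the reciprocal of a chi-squared variable with $T-N+1$ degrees of freedom, so $\mathrm E\chi^8$ grows at most polynomially. Hence $\mathrm E(\chi-\chi_0)_+^4$ is exponentially small, and $\mathrm E\,\xi^4\le C$.

The expectation on the right of (9) is thus at most

$$2\chi_0\,\mathrm E\,\xi^2+2(\mathrm E\,\xi^4)^{1/2}\big(\mathrm E(\chi-\chi_0)_+^2\big)^{1/2}.$$

By (6), this is at most $Cs/T$, which proves (5). □

### C.5 Theorem 4

#### C.5.1 A Finite Set That Is Hard to Estimate

Let $d=N(N-1)/2$. Consider the $2^d$ symmetric matrices with zero diagonal and entries $\pm1$ elsewhere. At least half have operator norm at most $3\sqrt N$ (Füredi and Komlós, 1981). By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ of them. We can therefore select greedily $n\ge e^{d/8}/2$ matrices $\Gamma_j$ of norm at most $3\sqrt N$, any two differing in at least $d/4$ entries above the diagonal. Index them by $j\in\mathbb Z_n$, and put

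$$\Sigma_j=\tfrac32I+\gamma\,\Gamma_j/\sqrt N,\qquad\gamma=\min(1/6,\sqrt c/8).$$

Then $I\preceq\Sigma_j\preceq2I$, and $\|\Sigma_i-\Sigma_j\|^2\ge\gamma^2/2$ for $i\ne j$.

The Kullback–Leibler divergence of $T$ normal observations with covariance matrix $\Sigma_j$ from $T$ with covariance matrix $\frac32I$ is at most $\gamma^2NT\le(\frac14+o(1))\log n$. By Fano's inequality, any guess of a uniform $j$ is wrong with probability at least $1/2$. Every function of the normal sample therefore has average mean squared error at least $v_0=\gamma^2/16$.

#### C.5.2 Hiding a Message

Partition $\mathbb R^N$ into finitely many *cells*: small cubes filling a large centered cube, and the exterior of the large cube.

Suppose that each set $J$ of $T$ cells is given a *message* $g(J)\in\mathbb Z_n$. Draw *shares* $(s_{J,a})_{a\in J}$ uniformly in $\mathbb Z_n$ subject to $\sum_{a\in J}s_{J,a}=g(J)$, independently across $J$.

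In each cell $a$, fix in advance one distinct point for each possible value of the vector $(s_{J,a})_{J\ni a}$. In the exterior cell, take these points with norm at most one more than the half-width of the large cube. Let $P_{j,s}$ be the following distribution: draw a normal vector with covariance matrix $\Sigma_j$, and replace it by the point of its cell that stands for the shares of that cell.

For fixed $T$, we can choose the partition so that two quantities are as small as we wish, uniformly in $(j,s)$. One is the eighth moment of the displacement. The other is the probability that two observations fall in the same cell.

Let $\mathcal E$ be the event that the observations are designated points in $T$ distinct cells, forming a set $J$. On $\mathcal E$ the data reveal $g(J)$, and we set $\bar\Sigma=\Sigma_{g(J)}$. Otherwise $\bar\Sigma=I$. This prior does not depend on $(j,s)$.

We draw the parameter $(j,s)$ in two ways. In both, $j$ is uniform and the shares are drawn from the messages as above.

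* In scenario 1, $g(J)=j$ for all $J$.
* In scenario 0, each $g(J)$ is drawn independently of $j$, from the posterior of a uniform index given that $T$ normal observations occupy the cells $J$.

On $\mathcal E$, the occupied cells and the message $g(J)$ have the same joint law in both scenarios. Every other set $J'$ contains an unoccupied cell, so its visible shares are independent and uniform, whatever $g(J')$ is. Given the cells, $j$ and all messages, the law of the data thus depends only on the cells and $g(J)$. Two conclusions follow, both on $\mathcal E$.

First, the data have the same law in both scenarios. Second, $\bar\Sigma=\Sigma_j$ in scenario 1, while in scenario 0 the index $j$ is independent of the data given the cells.

#### C.5.3 The Regret

Let $M$ be the posterior mean of $\Sigma_j$ given the cells. Let $S^\circ$ be the sample covariance matrix computed from one fixed designated point per cell, so that it depends on the cells only. Put

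$$V=\mathrm E\big[\mathbf 1_{\mathcal E}\|\Sigma_j-M\|^2\big],\qquad R=\mathrm E\big[\mathbf 1_{\mathcal E}\|S^\circ-M\|^2\big].$$

Take the partition so fine that $\Pr(\mathcal E)\to1$, and that $S$, $S^\circ$ and the sample covariance matrix of the underlying normal vectors differ by $o(1)$ in $L^4$. Then $V\ge v_0-o(1)$, and $V+R\le4c+o(1)$ by (2). With $\tau=\min(1,v_0/(5c))$ and $\kappa=2/\tau$, Lemma 2(b) applies for large $T$.

By the two conclusions above and Lemma 2(a), every estimator satisfies

$$\kappa\,\mathrm E_1\|\hat\Sigma-\Sigma_j\|^2+\mathrm E_0\|\hat\Sigma-\Sigma_j\|^2\ge V+\mathrm E\Big[\mathbf 1_{\mathcal E}\big(\kappa\|\hat\Sigma-\bar\Sigma\|^2+\|\hat\Sigma-M\|^2\big)\Big]\ge V+(1-\tfrac\tau2)V .$$

In scenario 1, the weight $1$ has risk $o(1)$. In scenario 0, given distinct cells, $\bar\Sigma-M$ and $\Sigma_j-M$ are independent with mean zero. The weight $1-\tau$ therefore has risk $V+(1-\tau)^2V+\tau^2R+o(1)$.

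By Lemma 2(b), the excess risks over these two weights satisfy

$$\kappa\rho_1+\rho_0\ge\tau v_0/2-o(1).\tag{10}$$

#### C.5.4 Matching the Moments Exactly

The vectors of moments of orders $1$ to $8$ of distributions on $\mathbb R^N$ form a convex set. The vector $\mu_j$ of the normal law with covariance matrix $\Sigma_j$ is an interior point. Otherwise a supporting hyperplane, tested on point masses, would give a nonconstant polynomial that is everywhere at least its own normal expectation, which is impossible.

Put $\eta=T^{-2}$, and let $\mu_{j,s}$ be the moment vector of $P_{j,s}$. For a fine enough partition, the vector $\mu_j+\frac{1-\eta}\eta(\mu_j-\mu_{j,s})$ belongs to this convex set for all $(j,s)$. Let $Q_{j,s}$ be a distribution with these moments. Then $(1-\eta)P_{j,s}+\eta Q_{j,s}$ has moment vector $\mu_j$. It lies in $\mathcal M$ and has covariance matrix $\Sigma_j$.

A sample from this mixture can be coupled to agree with a sample from $P_{j,s}$ with probability at least $1-1/T$. All the losses above have bounded second moments under both. So (10) holds for the mixtures too. Each $\rho_i$ is at most the largest regret in $\mathcal M$, and we may take $\varepsilon=\tau v_0/(4(1+\kappa))$. □

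### C.6 Corollaries 1 and 2

An expected minimum is at most the minimum of the expectations. Theorem 3 with $K=1$ therefore bounds the price of $\mathcal N$ by $CT^{-1/2}$ when $c<1$. Theorem 1 bounds it below by $\varepsilon$ when $c>1$. This proves Corollary 1.

Suppose that $\hat\omega$ is as in Corollary 2, and truncate it to $[0,1]$. Since $\mathrm E\|\bar\Sigma-S\|^4\le C$, we have $\mathrm E[(\hat\omega-\omega^*)^2\|\bar\Sigma-S\|^2]\to0$. The estimator $\hat\omega\bar\Sigma+(1-\hat\omega)S$ then has vanishing regret along every sequence in the class. This contradicts Theorem 1 or Theorem 4, respectively. □
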